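# Longest limit cycles of signed threshold networks and the sign of the stability index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goles, Montealegre, Ríos-Wilson and Sené proved that a threshold network over an undirected signed graph has only fixed points if the stability index is negative on every induced subgraph of every update block. We determine what happens when this hypothesis is relaxed, for block-sequential update schemes, with arbitrary thresholds and self-loops of either sign.

If the index is at most zero, the longest limit cycle on $n$ nodes has period $\Theta(2^n/\sqrt n)$, and a sequential scheme attains this order. If index one is allowed, the longest period is $\Theta(2^n)$. The best earlier lower bound that we know of, with no restriction on the index, is $2^{\Omega(n)}$. When every node has a positive self-loop, blocks of size two are known to force fixed points. We show that the longest period for block-sequential schemes of size three then lies between $\Omega(2^{n/3}/\sqrt n)$ and $2^{n/3}$.

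*Keywords:* discrete dynamical systems, threshold networks, stability index, limit cycles, shift registers

## 1. Introduction

Threshold networks go back to the neuron model of McCulloch and Pitts [1]. When interactions are symmetric, their long-term behavior is governed by an energy function [2], and under parallel updates every attractor has period one or two [3]. We consider networks over undirected signed graphs, so that every interaction has weight $+1$ or $-1$. They are updated block-sequentially: the nodes are partitioned into blocks, which take turns in a fixed order.

Extending work of Goles and Ruz [4], Goles, Montealegre, Ríos-Wilson and Sené [5] attached to each signed graph an integer called its *stability index*. They proved that there are no limit cycles if this index is negative on all induced subgraphs of all blocks [5, Theorem 4]. It is natural to ask whether a slightly weaker hypothesis still keeps limit cycles short.

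Long cycles are known when no hypothesis is made on the blocks. Superpolynomial periods appear in [4], and in [6] for cycle graphs under more general schemes. Prediction is PSPACE-complete for block-sequential majority networks [7]. Ríos-Wilson and Theyssier [8] showed that symmetric signed conjunctive networks, which are signed threshold networks, are strongly universal under block-sequential schemes. This yields periods $2^{\Omega(n)}$, the strongest earlier bound that we know of. Simulations of this kind spend several nodes on each stored bit, so they lose a constant factor in the exponent.

In this article, we find the longest period up to a multiplicative constant, for every bound on the index. Let $P_\sigma(n)$ be the largest period of an $n$-node block-sequential network in which all induced subgraphs of all blocks have index at most $\sigma$. Then

$$
P_{-1}(n)=1,\qquad P_0(n)=\Theta\!\left(\frac{2^n}{\sqrt n}\right),\qquad P_\sigma(n)=\Theta(2^n)\quad(\sigma\ge1).
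$$

The first equality is the theorem of [5], and the other two are proved here. Our examples use negative self-loops, as the model of [5] permits. For graphs with positive self-loops, we determine the exponential growth rate of the period at the first block size where stability fails.

The upper bound combines the quadratic Littlewood–Offord theorem of Kwan and Sauermann [9] with a separate argument for graphs without a large matching. The lower bounds simulate a shift register with one node per bit and a bounded number of further nodes. The register is built by cycle joining, a classical method for de Bruijn sequences [10] that also applies to words of fixed weight [11]. We join the cycles along the configuration graph of a simple machine, in the spirit of the reversible simulation of Lange, McKenzie and Tapp [12].

### 1.1. Structure of the article

Section 2 fixes the model and recalls the energy inequality. Section 3 proves the upper bound for index zero, and Section 4 constructs the long limit cycles. Section 5 treats small blocks in graphs without negative self-loops.

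## 2. Preliminaries

**Signed graphs and threshold networks.** A signed graph $(G,w)$ on a set $V$ of $n$ nodes is described by a symmetric matrix $W=(w_{ij})$ with entries in $\{-1,0,1\}$. Nonzero diagonal entries are self-loops. We write $N(i)$ for the set of neighbors of $i$ other than $i$. Self-loops are ignored when we speak of matchings and independent sets.

Given thresholds $b\in\mathbb Z^V$ and a configuration $x\in\{-1,1\}^V$, updating node $i$ gives it the sign of $(Wx-b)_i$. If this number is zero, the node keeps its state.

**Update schemes.** A periodic update scheme is a sequence $\mu=(I_1,\dots,I_p)$ of subsets of $V$, called *blocks*. In one *round* the blocks are updated in order, and the nodes of each block are updated simultaneously. The *size* of $\mu$ is the largest cardinality of a block. The scheme is *block-sequential* if its blocks partition $V$, and *sequential* if in addition they are singletons.

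An *attractor* of the network $(G,w,b,\mu)$ is a cycle of the map that performs one round. Its length is its *period*. It is a *limit cycle* if the period exceeds one.

**The stability index.** The index is defined in [5] through the distance of a signed graph from antibalance. We use the equivalent formula given by [5, Lemma 3]:

$$
\mathcal S(G,w)=\max_{y\in\{-1,1\}^V}\;-y^T(W+I)y .
$$

The *index of a scheme* is the maximum of $\mathcal S(G[J],w)$ over all nonempty sets $J$ contained in a block. Thus $P_\sigma(n)$ concerns block-sequential schemes of index at most $\sigma$. A single node $i$ has index $-1-w_{ii}$, so every sequential scheme has index at most zero.

The *energy* of a configuration is $L(x)=-\frac12x^TWx+b^Tx$.

**Proposition 1** ([5, Lemma 6]). *If the update of a block takes $x$ to $x'$ and changes exactly the nodes of $J\ne\emptyset$, then $L(x')-L(x)\le2\,\mathcal S(G[J],w)$.*

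Indeed, write $x'-x=2y$. Each $i\in J$ satisfies $y_i(Wx-b)_i\ge1$, so

$$L(x')-L(x)=-2y^T(Wx-b)-2y^TWy\le-2y^T(W+I)y.$$

In particular, if the scheme has index at most zero, then $L$ is constant through all the block updates along an attractor.

**Toggle nodes.** In constructions we use the Boolean states $z_v=(x_v+1)/2$. A *toggle node with bias* $c_v\in\mathbb Z$ is a node $v$ with a negative self-loop and threshold $b_v=-2c_v-\sum_{u\in N(v)}w_{uv}$. When edges are added at such a node, we keep its bias and adjust its threshold. Its *input* is

$$
g_v=c_v+\sum_{u\in N(v)}w_{uv}z_u .
$$

We have $(Wx-b)_v=2g_v-x_v$. Hence an update sets $z_v$ to $1$ if $g_v>0$, sets it to $0$ if $g_v<0$, and flips it if $g_v=0$. We will use the following consequence, for $\alpha,\alpha'\in\{0,1\}$:

$$
\text{a toggle node in state }\alpha\text{ with input }\alpha+\alpha'-1\text{ takes state }\alpha'. \tag{1}
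$$

## 3. An upper bound for index zero

In this section we show that energy conservation confines every attractor to a small fraction of the configurations.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n$-node threshold network with a block-sequential scheme of index at most zero, every attractor has period at most $C\,2^n/\sqrt n$.*

We need two known anticoncentration results and two lemmas. All probabilities refer to a uniformly random vector $x$ with entries in $\{-1,1\}$.

**Proposition 2** (Erdős [13]). *An affine form in which $s\ge1$ variables have nonzero coefficients vanishes with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le1/\sqrt s$.*

**Proposition 3** (Kwan and Sauermann [9, Theorem 1.1]). *Let $Q$ be a real polynomial of degree at most two and let $\nu\ge1$. Suppose that no assignment of values $\pm1$ to $\nu-1$ of the variables determines the value of $Q$. Then $\Pr[Q(x)=\lambda]\le C_0/\sqrt\nu$ for every $\lambda$, where $C_0$ is an absolute constant.*

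These results are not enough, because one energy level may contain more than half of all configurations (see Remark 1). We must also use the fact that each node is updated once per round.

For a node $d$, put $h_d(x)=\sum_{j\in N(d)}w_{dj}x_j-b_d$. Call two nodes $d,d'$ of an independent set *twins* if $h_d=h_{d'}$, if $w_{dd}=w_{d'd'}$, and if they have the same number of neighbors in blocks strictly earlier than their own. This is an equivalence relation.

**Lemma 1.** *Under a block-sequential scheme, if $d$ and $d'$ are twins, then $x_dx_{d'}$ is constant on every attractor.*

*Proof.* The two nodes have the same neighborhood. The neighbors updated before $d$ and those updated before $d'$ form nested sets of equal size, so they coincide. In each round, $d$ and $d'$ therefore see the same value of $h_d$ and apply the same rule to their own states. Once their states are equal, they stay equal. On a periodic orbit they are thus always equal or always opposite. $\square$

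The next lemma says that a list of forms with few repetitions rarely vanishes almost entirely. Its proof uses the pivot argument that bounds the number of cube points in a subspace, as in Odlyzko [14].

**Lemma 2.** *Let $h_1,\dots,h_m$ be affine forms whose variables have coefficients in $\{-1,0,1\}$. Suppose that, for every $s\geq 0$, each form involving $s$ variables occurs at most $3(s+1)$ times in the list. Let $Y$ be the set of $x$ at which fewer than $m/40$ of the values $h_j(x)$ are nonzero. Then $\Pr[Y]=O(1/\sqrt m)$.*

*Proof.* We may assume that $m\ge7$ and $Y\ne\emptyset$. Averaging gives the following fact.

$(*)$ If $Y'\subseteq Y$ and $J$ is a set of at least $m/4$ indices, then some $h_j$ with $j\in J$ vanishes on at least $0.9\,|Y'|$ points of $Y'$.

Choose $s$ so that at least $m/2$ of the forms involve at most $s$ variables, and at least $m/2$ involve at least $s$. If $s=0$, then at least $m/2-3\ge m/40$ forms are nonzero constants, which contradicts $Y\ne\emptyset$. So $s\ge1$. By $(*)$, the list contains a form $g_1$ with at least $s$ variables that vanishes on at least $0.9\,|Y|$ points of $Y$.

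Suppose that we have chosen linearly independent forms $g_1,\dots,g_r$ that all vanish on a set $Y_r\subseteq Y$ with $|Y_r|\ge0.9^r|Y|$. They have a common zero, so their linear parts are independent. Gaussian elimination gives a basis $g'_1,\dots,g'_r$ of their span in which each $g'_i$ has a *pivot* variable, with coefficient $1$ in $g_i'$ and $0$ in the other basis forms.

A member of the span is determined by its coefficients at the pivots. The span therefore contains at most $3^r$ distinct forms of the list. Consequently, at most $3(s+1)3^r\le6s\,3^r$ indices correspond to forms that lie in the span and have at most $s$ variables. If $6s\,3^r\le m/4$, then at least $m/4$ indices correspond to forms outside the span, and $(*)$ provides $g_{r+1}$. We continue until $s\,3^r>m/24$.

Every variable of $g_1$ occurs in some $g'_i$, so one of these forms, say $g'_1$, has at least $s/r$ variables. Reveal all variables except the pivots of $g'_2,\dots,g'_r$. By Proposition 2, $g_1'$ vanishes with probability at most $\sqrt{r/s}$. Each other basis form then vanishes for at most one value of its pivot. Hence

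$$
0.9^r\Pr[Y]\le 2^{1-r}\sqrt{r/s}\le 2^{1-r}\sqrt{24\,r\,3^r/m}.
$$

This gives $\Pr[Y]\le2\sqrt{24r}\,(\sqrt3/1.8)^r/\sqrt m$. Since $\sqrt3<1.8$, the numerator is bounded independently of $r$. $\square$

*Proof of Theorem 1.* The energy has a constant value $\lambda$ on the attractor, so the period is at most $2^n\Pr[L(x)=\lambda]$.

Suppose first that $G$ has a matching with $\nu\ge n/4$ edges. Fixing $\nu-1$ variables leaves both ends of some matching edge $\{i,j\}$ free. The monomial $x_ix_j$ has a nonzero coefficient in $L$, so the value of $L$ is not determined. Proposition 3 gives the bound.

Otherwise, the nodes missed by a maximal matching form an independent set $D$ with $|D|>n/2$. Let $D'\subseteq D$ contain one node of each twin class, and put $m=|D'|$. By Lemma 1, a configuration of the attractor is determined by its states outside $D\setminus D'$. If $m\le n/4$, the period is therefore at most $2^{3n/4}$.

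Assume that $m>n/4$. A form with $s$ variables occurs at most $3(s+1)$ times among the $h_d$ with $d\in D'$, because there are three choices for $w_{dd}$ and $s+1$ choices for the number of earlier neighbors. Let $Y$ be the set of Lemma 2 for these forms. On $\{-1,1\}^V$ we can write

$$
L(x)=L_0(x)-\sum_{d\in D'}h_d(x)\,x_d ,
$$

where $L_0$ and the $h_d$ depend only on the states outside $D'$. Condition on those states. If $x\notin Y$, at least $m/40$ of the coefficients $h_d(x)$ are nonzero. Proposition 2 and Lemma 2 now give

$$\Pr[L(x)=\lambda]\le\Pr[Y]+\sqrt{40/m}=O(1/\sqrt n).\qquad\square$$

**Remark 1.** Theorem 1 fails for general periodic schemes. Take a star with negative edges whose nodes are toggle nodes of bias $0$. Consider the $2^{n-1}+1$ configurations in which the active nodes form an independent set. They all have the same energy, and single-node updates permute them.

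Updating a leaf flips it whenever the center is inactive. Updating the center exchanges the zero configuration with the configuration $\ast$ in which only the center is active. By conjugation we obtain every transposition that involves $\ast$, and hence every permutation. So some periodic scheme of size one has a limit cycle of period $2^{n-1}+1$.

## 4. Networks with long limit cycles

We now show that Theorem 1 is tight, and that the factor $\sqrt n$ disappears at index one.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) Some $n$-node threshold network with a negative self-loop at every node and a sequential scheme has a limit cycle of period at least $c\,2^n/\sqrt n$.*

*(b) Some $n$-node threshold network with a block-sequential scheme of size at most two and index at most one has a limit cycle of period at least $c\,2^n$.*

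Together with Theorem 1 and the trivial bound $2^n$, this gives the result announced in the introduction.

**Corollary 1.** *We have $P_0(n)=\Theta(2^n/\sqrt n)$, and $P_\sigma(n)=\Theta(2^n)$ for every $\sigma\ge1$.*

The starting point is that a path of toggle nodes, swept from one end to the other, shifts an arbitrary word by one position. Its inner nodes follow the unstable majority rule, for which travelling patterns on cycles are described in [6]. The difficulty is to read and write this word with a bounded number of further nodes, since every node that reads a state also acts back on it. Lemmas 3 and 4 solve this problem, and Lemma 5 supplies the feedback rule.

### 4.1. Adding a finite controller

Consider a block-sequential network with a distinguished set $\Pi$ of toggle nodes, called *ports*. Let $Q$ be a finite set of *control states*, and let $\phi:Q\to\mathbb Z^\Pi$.

A *driven orbit* is a periodic sequence $(z(t),q_t)_{t\in\mathbb Z}$ in which $z(t+1)$ is obtained from $z(t)$ by one round, with $\phi_p(q_t)$ added to the input of each port $p$. We call this round $t$, and we assume that every control state occurs. Let $a(t)$ be the restriction of $z(t)$ to $\Pi$. The *work* of round $t$ is

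$$\phi(q_t)\cdot\big(a(t+1)-a(t)\big).$$

A port $p$ is *steady at $q$* if there is a value $\alpha$, its *steady value*, such that $a_p(t)=a_p(t+1)=\alpha$ whenever $q_t=q$.

The next lemma replaces the external drive by new nodes, provided that the drive is reversible and its total work stays bounded. As in Bennett's reversible computation [15], the new control state is written first and the old one is then erased.

**Lemma 3.** *Let $|\Pi|$, $|Q|$ and all $|\phi_p(q)|$ be at most $K$. Suppose that a driven orbit satisfies the following conditions for all $t,t'$.*

- *(C1) The pair $(q_{t-1},q_t)$ determines $a(t)$.*
- *(C2) If $q_{t-1}=q_{t'-1}$, and $a(t)$ and $a(t')$ agree on the ports steady at $q_{t'}$, then $q_t=q_{t'}$.*
- *(C3) If $q_t=q_{t'}$, and $a(t)$ and $a(t')$ agree on the ports steady at $q_{t'-1}$, then $q_{t-1}=q_{t'-1}$.*
- *(C4) The total work of any interval of rounds has absolute value at most $K$.*

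*Then one can add $O_K(1)$ toggle nodes, each forming its own block, so that the resulting threshold network has a periodic orbit whose configuration at time $t$ determines $(z(t),q_t)$.*

*Proof.* **Step 1: recording the work.** Let $\theta_0=0$, and let $\theta_{t+1}-\theta_t$ be the work of round $t$. By (C4) this sequence is bounded. Its increments are periodic, so it is periodic.

Put $\varepsilon_t=\theta_t-\phi(q_t)\cdot a(t)$, and replace the control state $q_t$ by $(q_t,\varepsilon_t,t\bmod2)$. There are $O_K(1)$ such states. For each of them define $E_q(a)=\varepsilon+\phi(q)\cdot a$, where $\varepsilon$ is its second component. Then

$$
E_{q_{t-1}}(a(t))=\theta_t=E_{q_t}(a(t)). \tag{2}
$$

Steady ports remain steady, and (C1) still holds. Conditions (C2) and (C3) also persist: the two original control states determine $a(t)$, and by (2) each of $\varepsilon_{t-1},\varepsilon_t$ then determines the other.

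Call $(q,q')$ a *transition* if it equals $(q_{t-1},q_t)$ for some $t$, and call $a(t)$ its *port vector*.

After adding one large constant to all the $E_q$, we can write

$$E_q=\sum_{j=1}^m\lambda_{q,j},$$

where each $\lambda_{q,j}$ is one of the functions $0$, $1$, $a_p$, $1-a_p$ with $p\in\Pi$. Padding with zeros makes $m$ independent of $q$, with $2\le m=O_K(1)$.

**Step 2: the new nodes.** Add a toggle node $(i,q)$ for each $1\le i\le3m$ and each control state $q$. The nodes with a given $i$ form *layer $i$*. The layers are updated in increasing order after the original nodes. There are no edges inside a layer, so the order within a layer is immaterial.

The bias of $(i,q)$ and its edges to the ports are specified by their joint contribution $e_{i,q}(a)$ to its input:

- for $i\in\{1,3m\}$, it is minus the number of ports steady at $q$ on which $a$ differs from the steady value;
- for $i=m+j$ with $1\le j\le m$, it is $\lambda_{q,j}(a)$;
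- for all other $i$, it is zero.

All these edges have weight $\pm1$.

For $i<j$, the edge between $(i,q')$ and $(j,q)$ depends on the ordered pair $(q,q')$. If $q=q'$, there is no edge. If $q\ne q'$ and $(q,q')$ is not a transition, the weight is $-1$.

Suppose now that $(q,q')$ is a transition with port vector $a$. By (2), there is a bijection $\pi$ from $\{l:\lambda_{q,l}(a)=1\}$ to $\{l:\lambda_{q',l}(a)=1\}$. For each $l$ in its domain, add the path through

$$
(m+l,\,q),\quad(l,\,q'),\quad(2m+\pi(l),\,q),\quad(m+\pi(l),\,q'),
$$

with weights $-1,+1,-1$ in this order. In each of these edges, the end labelled $q'$ lies in the lower layer. The ordered pair $(q,q')$ receives no other edges.

The two weights at an inner node of such a path cancel. At each end, the weight $-1$ cancels the value $\lambda=1$. Hence, for every layer $i$,

$$
e_{i,q'}(a)+\sum_{j>i}w_{(i,q'),(j,q)}=0,\qquad e_{i,q}(a)+\sum_{j<i}w_{(j,q'),(i,q)}=0. \tag{3}
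$$

**Step 3: the orbit.** Let $\hat z(t)$ consist of $z(t)$ on the original nodes, with exactly the new nodes $(i,q_t)$ active. We show that one round takes $\hat z(t-1)$ to $\hat z(t)$. Write $q=q_{t-1}$, $q'=q_t$ and $a=a(t)$.

The active new nodes contribute $\phi_p(q)$ to the input of each port $p$. If $p$ is steady at $q$, they contribute a further $\pm2$, in favor of the value that $p$ takes in the driven orbit anyway. So the original nodes reach $z(t)$.

We treat the layers by induction. When layer $i$ is updated, the active nodes in the other layers are $(j,q')$ for $j<i$ and $(j,q)$ for $j>i$. By (3), both $(i,q')$ and $(i,q)$ have input zero. The first switches on and the second switches off.

It remains to show that $(i,\tilde q)$ has negative input when $\tilde q\notin\{q,q'\}$. Because control states record the parity of time, $(q,\tilde q)$ and $(\tilde q,q')$ cannot both be transitions.

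*Case 1: $(q,\tilde q)$ is a transition, with port vector $\tilde a$.* All $i-1$ edges to active nodes of lower layers have weight $-1$. By (3), the input is

$$-(i-1)+e_{i,\tilde q}(a)-e_{i,\tilde q}(\tilde a).$$

For $i=1$ this is negative, because (C2) shows that $a$ violates a steady value of $\tilde q$. For $m<i\le2m$ it is at most $-m+1<0$. For every other $i$ it is at most $-(i-1)<0$.

*Case 2: $(\tilde q,q')$ is a transition, with port vector $\tilde a$.* In the same way, the input is

$$-(3m-i)+e_{i,\tilde q}(a)-e_{i,\tilde q}(\tilde a).$$

For $i=3m$ this is negative by (C3). The other layers are handled as in Case 1.

*Case 3: neither pair is a transition.* The input is at most $-(3m-1)+1<0$. $\square$

### 4.2. Simulating a shift register

A *register word* is an element $y\in\{0,1\}^{\mathbb Z_N}$. The shift is $(\tau y)_i=y_{i+1}$. For any cyclic word $y$, let $\operatorname{run}(y)$ be the number of $i$ with $y_i=1$ and $y_{i+1}=0$.

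Let $Z\subseteq\mathbb Z_N$ be nonempty. The maximal intervals of its complement are called *gaps*, and a gap is *full* in $y$ if it contains only ones. Let $\Omega$ be a set of register words closed under $\tau$. An involution $\beta$ of $\Omega$ is *$Z$-local* if it changes no cell outside $Z$, and $\beta(y)|_Z$ is determined by $y|_Z$ and the set of full gaps of $y$.

**Lemma 4.** *Let $|Z|\le K$, let every gap have at least six cells, and let $\beta$ be a $Z$-local involution of $\Omega$. Suppose that $\tau\beta$ has a cycle of length $T$. Then some threshold network with at most $N+O_K(1)$ nodes, under a block-sequential scheme of size at most two and index at most one, has an attractor of period at least $T$.*

*If $\operatorname{run}$ varies by at most $K$ on $\Omega$, then all nodes can be toggle nodes and the scheme can be sequential.*

*Proof.* Let $y(t+1)=\tau\beta\,y(t)$ be the cycle. We construct a driven orbit and apply Lemma 3.

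**The network.** The gaps are treated separately and updated one after another. Number the cells of a gap $0,\dots,\ell+3$ in increasing cyclic order, so that $\ell\ge2$ and

$$y_i(t+1)=y_{i+1}(t)\qquad(0\le i\le\ell+2).$$

Take the following toggle nodes, with all edges positive:

- a path $v_1,\dots,v_\ell$;
- two *writers* $s_0,s_1$, adjacent to $v_\ell$;
- two *readers* $r_0,r_1$, adjacent to $v_1$;
- three *detectors* $d_0,d_1,d_2$, adjacent to every $v_i$.

Detectors have bias $-\ell$, and the other nodes have bias $-1$. The update order is: writers, $v_1,\dots,v_\ell$, readers, detectors. All nodes except $v_2,\dots,v_{\ell-1}$ are ports. Subscripts are taken modulo $2$ for writers and readers, and modulo $3$ for detectors.

**The driven orbit.** For each gap put $\delta_t=\prod_{i=1}^{\ell+2}y_i(t)$. The *recorded cells* are those of $Z$ and the cells $0,1,\ell+1,\ell+2,\ell+3$ of each gap. The control state $q_t$ consists of $t\bmod6$, the values of $y(t)$ on the recorded cells, and the bit $\delta_t$ of each gap. It determines which gaps are full, and hence it determines $\beta y(t)$ on the recorded cells.

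The table defines the states at time $t$ and the drive. In it, $y_i$ stands for $y_i(t)$.

| node | state at $t$ | state at $t+1$ | $\phi(q_t)$ | input when updated, including $\phi$ |
|---|---|---|---|---|
| $s_t$ | $y_\ell$ | $y_{\ell+2}$ | $y_{\ell+2}$ | $y_\ell+y_{\ell+2}-1$ |
| $v_i$ | $y_i$ | $y_{i+1}$ | $-y_0$ at $v_1$; $-y_{\ell+2}$ at $v_\ell$ | $y_i+y_{i+1}-1+\delta_t+\delta_{t-1}$ |
| $r_{t+1}$ | $y_0$ | $y_2$ | $y_0$ | $y_0+y_2-1$ |
| $d_{t+1}$ | $0$ | $\delta_{t+1}$ | $y_{\ell+2}+y_{\ell+3}-2$ | $\sum_{i=2}^{\ell+3}(y_i-1)$ |
| $d_{t-1}$ | $\delta_{t-1}$ | $0$ | $y_0+y_1-2$ | $\sum_{i=0}^{\ell+1}(y_i-1)$ |
| $s_{t+1}$ | $y_{\ell+1}$ | $y_{\ell+1}$ | $4y_{\ell+1}-2$ | $y_\ell+4y_{\ell+1}-3$ |
| $r_t$ | $y_1$ | $y_1$ | $4y_1-2$ | $y_2+4y_1-3$ |
| $d_t$ | $\delta_t$ | $\delta_t$ | $4\delta_t-2$ | $\sum_{i=2}^{\ell+1}(y_i-1)+4\delta_t-2$ |

The third column agrees with the definition of the states at time $t+1$. The last column is computed from the new states of earlier nodes and the old states of later ones. We check that these inputs produce the third column.

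The first three rows follow from (1). The extra term $\delta_t+\delta_{t-1}$ is nonzero only when $y_1=\dots=y_{\ell+1}=1$, and then it has no effect. The next two rows follow from

$$\delta_{t+1}=\prod_{i=2}^{\ell+3}y_i,\qquad \delta_{t-1}=\prod_{i=0}^{\ell+1}y_i.$$

In the last three rows, the input is positive when the state is $1$ and negative when it is $0$.

We thus have a driven orbit in which *nodes change only at input zero*. The ports $s_{t+1}$, $r_t$ and $d_t$ are steady at $q_t$. The pair $(z(t),q_t)$ determines $y(t)$, so the driven orbit has period at least $T$.

**Conditions (C1)–(C3).** Every port value at time $t$ is determined by $q_t$, except for $y_\ell(t)=y_{\ell+1}(t-1)$ and $\delta_{t-1}$. These are recorded in $q_{t-1}$, which gives (C1).

If $i$ is a recorded cell, then so is $i+1$, unless $i$ is cell $1$ of a gap. So $q_t$ is determined by $q_{t-1}$ together with the bits $y_1(t)$ and $\delta_t$ of all gaps. These bits are the values at time $t$ of the ports $r_t$ and $d_t$, which are steady at $q_t$. This gives (C2).

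If $i$ is a recorded cell, then so is $i-1$, unless $i$ is cell $\ell+1$ of a gap. So $q_t$, together with the bits $y_{\ell+1}(t-1)$ and $\delta_{t-1}$, determines the recorded cells and the full gaps of $\beta y(t-1)$. Since $\beta$ is a $Z$-local involution, these data determine $q_{t-1}$. The extra bits are the values at time $t$ of $s_t$ and $d_{t-1}$, which are steady at $q_{t-1}$. This gives (C3).

**Condition (C4).** Let

$$\Lambda(z)=\sum_vc_vz_v+\sum_{\{u,v\}}w_{uv}z_uz_v,$$

where the second sum is over edges other than self-loops. A change $\Delta z_v$ at one node changes $\Lambda$ by $g_v\Delta z_v$, where $g_v$ is the input without the drive. Nodes change only when $g_v+\phi_v=0$, with $\phi_v=0$ outside $\Pi$. So the work of round $t$ is $\Lambda(z(t))-\Lambda(z(t+1))$.

At time $t$, each path contributes to $\Lambda$ minus its number of maximal intervals of ones. A detector contributes zero, because it is active only when its path is all ones. Each reader or writer contributes $0$ or $-1$. Hence $\Lambda(z(t))=-\operatorname{run}(y(t))+O(K)$, and the total work from time $t_1$ to time $t_2$ is

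$$
\operatorname{run}(y(t_2))-\operatorname{run}(y(t_1))+O(K). \tag{4}
$$

If $\operatorname{run}$ varies by at most $K$, this is bounded. Lemma 3, applied with a constant depending only on $K$, then proves the second statement.

**The general case.** Put $\Delta_t=\operatorname{run}(y(t+1))-\operatorname{run}(y(t))$. The cells of $Z$ and their neighbors are recorded, so $q_t$ determines $\Delta_t$. Changing one cell changes $\operatorname{run}$ by at most one, so $|\Delta_t|\le K$.

A *pump* is a separate component with two nodes joined by a negative edge. One is a toggle node $p$ with bias $0$, which we make a port. The other is a node $p'$ with threshold $0$ and no self-loop. The two nodes form one block. This block has index $1$, and its single nodes have indices $0$ and $-1$.

Each update gives $p'$ the opposite of the state of $p$. From the state $(0,0)$, with $\phi_p=0$, the pump goes to $(1,1)$ and contributes no work. From $(1,1)$, with any $\phi_p\in\{-1,0,1\}$, the input of $p$ is $\phi_p-1\le0$. The pump then returns to $(0,0)$ and contributes work $-\phi_p$.

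Add $2K$ pumps, half of them in state $(1,1)$ at even times and the others at odd times. In round $t$, give the $K$ pumps in state $(1,1)$ drives that sum to $\Delta_t$, chosen as a function of $q_t$. Their work cancels the main term of (4), so (C4) holds. Their states depend only on $t\bmod2$, so (C1)–(C3) are unaffected. Lemma 3 proves the first statement. $\square$

### 4.3. A register with a long cycle

It remains to find a local feedback rule with a long cycle. We mark one position of the register by a long interval of ones. The marker costs about $\log_2N$ bits, and its $N$ possible positions compensate for this loss.

**Lemma 5.** *For all sufficiently large $N$, there is a set $Z$ of $63$ cells whose gaps have at least six cells, with the following property. There are shift-invariant sets $\Omega_0,\Omega_1$ with $Z$-local involutions $\beta_0,\beta_1$ such that:*

*(a) $\operatorname{run}$ varies by at most one on $\Omega_0$, and $\tau\beta_0$ has a cycle of length at least $2^N/(256\sqrt N)$;*

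*(b) $\tau\beta_1$ has a cycle of length at least $2^N/256$.*

*Proof.* Let $k=\lceil\log_2N\rceil+2$ and $M=N-k-2$. Then $4N\le2^k<8N$, so $N2^M>2^N/32$.

**Tapes.** A *tape* is a cyclic word $u=u_0\cdots u_{M-1}$, with a head placed on $u_0$. Let $\mathcal U_1$ be the set of tapes without $k$ cyclically consecutive ones. A union bound gives $|\mathcal U_1|\ge\frac34\,2^M$.

For a uniformly random tape, $\operatorname{run}(u)$ is half the number of $i$ with $u_i\ne u_{i+1}$. These $M$ events are pairwise independent, so $\operatorname{run}(u)$ has mean $M/4$ and variance $M/16$. By Chebyshev's inequality, it is within $\sqrt M/2$ of its mean with probability at least $3/4$. Hence, for some integer $R\ge2$, the set $\mathcal U_0=\{u\in\mathcal U_1:\operatorname{run}(u)=R\}$ satisfies

$$
|\mathcal U_0|\ge\frac{2^{M-1}}{\sqrt M+1}\ge\frac{2^M}{4\sqrt N}.
$$

**A machine on tapes.** We define a map $\Phi$ on each of these sets by rewriting rules. The head is underlined, and after each step the tape is renumbered from the head.

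| rule | on $\mathcal U_0$ | on $\mathcal U_1$ |
|---|---|---|
| A | $1\underline10\to1\underline00$ | $\underline10\to\underline00$ |
| B | $0\underline100\to00\underline10$ | not used |
| C | otherwise, move the head one cell left | otherwise, move the head one cell left |

No rule lengthens an interval of ones, and the rules on $\mathcal U_0$ preserve $\operatorname{run}$. So $\Phi$ maps each set into itself.

In each set, all orbits of $\Phi$ pass through one common tape. On $\mathcal U_1$, the head erases the intervals of ones from their right ends, and every orbit reaches $0^M$.

On $\mathcal U_0$, the head moves left until it meets the right end of an interval of ones. Rules A and C shorten this interval to a single $1$. Rule B then moves that $1$ to the right until exactly one $0$ separates it from the next interval. The head proceeds to the preceding interval and does the same. When all $R$ intervals have been treated, the tape is $(10)^R0^{M-2R}$.

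From now on, $\mathcal U$ denotes either set. We have shown that the multigraph on $\mathcal U$ with one edge $\{u,\Phi(u)\}$ for each $u$ is connected.

**Cycle joining.** For $u\in\mathcal U$ and $j\in\mathbb Z_N$, let $[u,j]$ be the register word that reads

$$0\,1^k\,0\,u_0\cdots u_{M-1}$$

starting at cell $j$. Let $\Omega$ be the set of these words. The marker $1^k$ occurs exactly once in $[u,j]$, so $|\Omega|=N|\mathcal U|$. Since $\tau[u,j]=[u,j-1]$, the cycles of $\tau$ on $\Omega$ correspond to the tapes. If $u\in\mathcal U_0$, then $\operatorname{run}([u,j])\in\{R+1,R+2\}$.

For each $u\in\mathcal U$ take one transposition, according to the rule that applies to $u$:

$$
\text{A: }\ [u,0]\leftrightarrow[\Phi(u),0],\qquad
\text{B: }\ [u,1]\leftrightarrow[\Phi(u),2],\qquad
\text{C: }\ [u,4]\leftrightarrow[\Phi(u),3].
$$

Each rule is injective, and rule A changes $u_0$ from $1$ to $0$. So these transpositions are disjoint, and their product $\beta$ is an involution.

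Multiplying a permutation by a transposition merges two cycles if the transposed points lie in different cycles. Otherwise it splits one cycle in two. Start from $\tau$ and multiply by the $|\mathcal U|-1$ transpositions that belong to a spanning tree of the multigraph. Each of them merges two cycles, so we obtain a single cycle. The one remaining transposition splits it in two. Therefore $\tau\beta$ has a cycle of length at least $N|\mathcal U|/2$, which gives both stated bounds.

**Locality.** Let $Z$ consist of the cells at distance at most $10$ from $-k$, $0$ or $k$. In $[u,j]$, the marker occupies cells $j+1,\dots,j+k$. The letter $u_i$ is in cell $j+k+2+i$ for $0\le i<M$, so $u_{-i}$ is in cell $j-i$ for $1\le i\le M$.

In each transposition, the marker moves by the same amount as the head, so the distant letters stay in their cells. The two words differ only within the cells $1,\dots,4$ and $k+2,\dots,k+5$, which lie in $Z$.

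From $y|_Z$ and the set of full gaps, we can tell whether any interval with both ends in $Z$ contains only ones. We can therefore decide whether $y=[u,j]$ for some $j\in\{0,\dots,4\}$. If not, then $\beta y=y$. If so, we find $j$ and read $u_{-2},\dots,u_3$. These letters tell us whether $y$ is the left member of a transposition. It is a right member in exactly the following cases.

- We have $j=2$, and $u$ matches the right side of rule B. Undoing that rule always gives a tape of $\mathcal U_0$.
- We have $j=3$, and rule C applies after the head is moved one cell right. This depends only on $u_0,\dots,u_3$.
- We have $j=0$, the tape $u$ matches the right side of rule A, and setting $u_0=1$ gives a tape of $\mathcal U$. The last condition holds exactly when the cells $-k+1,\dots,-1$ are not all ones. This interval has both ends in $Z$.

In every case the same data determine $\beta(y)|_Z$. So $\beta$ is $Z$-local. $\square$

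*Proof of Theorem 2.* Let $C_1$ bound the number of additional nodes in Lemma 4 for $K=63$, and take $N=n-C_1$. Part (a) follows from Lemma 5(a) and the second statement of Lemma 4. Part (b) follows from Lemma 5(b) and the first statement. To reach exactly $n$ nodes, add isolated toggle nodes with bias $1$, each in its own block. $\square$

## 5. Update schemes with small blocks

The networks of Section 4 have negative self-loops. When all self-loops are present and positive, blocks of size two force fixed points [5, Corollary 1]. For unsigned graphs the same holds with blocks of size three [4]. We now find the growth rate of the period at the next block size. By an unsigned graph we mean one whose edges are all positive.

**Theorem 3.** *Consider one of the following classes, with the given value of $h$:*

*(i) signed graphs with a positive self-loop at every node, and $h=3$;*

*(ii) unsigned graphs with a positive self-loop at every node, and $h=4$;*

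*(iii) unsigned graphs without self-loops, and $h=2$.*

*Schemes of size less than $h$ have only fixed points as attractors. For all sufficiently large $n$, the largest period on $n$ nodes under block-sequential schemes of size at most $h$ lies between $c\,2^{n/h}/\sqrt n$ and $2^{n/h}$, where $c>0$ is an absolute constant.*

*Proof.* In the three classes, a graph with $j$ nodes has index at most

$$j(j-3),\qquad 2\lfloor j^2/4\rfloor-2j,\qquad j(j-2),$$

respectively. This bound is negative for $1\le j<h$ and zero for $j=h$. Consider an attractor of a scheme of size at most $h$. By Proposition 1, every block update along it changes either no node or exactly $h$ nodes. This proves the statement about smaller blocks.

If the scheme is block-sequential, a block of size $h$ takes at most two values on the attractor, and a smaller block takes one. So the period is at most $2^{n/h}$.

For the lower bound, choose a graph $H$ with $h$ nodes and a vector $\eta$ as follows.

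- In class (i), take the triangle with negative edges and positive self-loops, and $\eta=(1,1,1)$.
- In class (ii), take the four-cycle with positive self-loops, and $\eta=(1,-1,1,-1)$.
- In class (iii), take a single edge, and $\eta=(1,-1)$.

In each case the matrix of $H$ satisfies $W_H\eta=-\eta$.

Take the network of Theorem 2(a) on $\lfloor n/h\rfloor$ nodes, with matrix $W$ and thresholds $b$. Replace each node $v$ by a copy of $H$, which forms one block, and give its node $(v,i)$ the threshold $\eta_ib_v$. Replace each edge $\{u,v\}$ with $u\ne v$ by a perfect matching between the two copies. A matching edge between $(u,j)$ and $(v,i)$ receives weight $w_{uv}\eta_i\eta_j$.

In classes (ii) and (iii), the vector $\eta$ has equally many entries of each sign. We can therefore choose the matching so that $\eta_i\eta_j=w_{uv}$ on all its edges, and then every weight is positive.

Encode a configuration $x$ by giving $(v,i)$ the state $\eta_ix_v$. The weighted sum at $(v,i)$, minus its threshold, is

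$$
\eta_i\Big(-x_v+\sum_{u\in N(v)}w_{uv}x_u-b_v\Big)=\eta_i\,(Wx-b)_v .
$$

So updating the block of $v$ reproduces the update of $v$, and the limit cycle is preserved. Adding isolated nodes with large thresholds brings the number of nodes to $n$. $\square$

## 6. Discussion

For block-sequential schemes, the sign of the bound on the stability index determines the order of the longest period: $1$, $2^n/\sqrt n$ or $2^n$. Index zero still imposes a restriction through energy conservation, but the restriction is only a factor $\sqrt n$. In this sense the strict inequality in [5, Theorem 4] cannot be relaxed.

Several questions remain. We made no attempt to optimize the constants, and the controller of Lemma 3 makes those of Theorem 2 very small. Our networks use nonzero thresholds and a bounded number of nodes of large degree. We do not know whether the same orders are reached by majority networks or on graphs of bounded degree. Finally, Theorem 3 leaves a gap of $\sqrt n$. Contracting the blocks produces coefficients outside $\{-1,0,1\}$, so the count of $3^r$ forms in Lemma 2 no longer applies.

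## References

[1] W. S. McCulloch, W. Pitts, A logical calculus of the ideas immanent in nervous activity, *Bull. Math. Biophys.* 5 (1943) 115–133.

[2] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* 79 (1982) 2554–2558.

[3] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* 30 (1980) 187–189.

[4] E. Goles, G. A. Ruz, Dynamics of neural networks over undirected graphs, *Neural Networks* 63 (2015) 156–169.

[5] E. Goles, P. Montealegre, M. Ríos-Wilson, S. Sené, Dynamical stability of threshold networks over undirected signed graphs, arXiv:2309.01854.

[6] I. Donoso Leiva, E. Goles, M. Ríos-Wilson, S. Sené, On elementary cellular automata asymptotic (a)synchronism sensitivity and complexity, arXiv:2312.15078.

[7] E. Goles, P. Montealegre, V. Salo, I. Törmä, PSPACE-completeness of majority automata networks, *Theoret. Comput. Sci.* 609 (2016) 118–128.

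[8] M. Ríos-Wilson, G. Theyssier, On symmetry versus asynchronism: at the edge of universality in automata networks, arXiv:2105.08356.

[9] M. Kwan, L. Sauermann, Resolution of the quadratic Littlewood–Offord problem, arXiv:2312.13826.

[10] H. Fredricksen, A survey of full length nonlinear shift register cycle algorithms, *SIAM Rev.* 24 (1982) 195–221.

[11] F. Ruskey, J. Sawada, A. Williams, De Bruijn sequences for fixed-weight binary strings, *SIAM J. Discrete Math.* 26 (2012) 605–617.

[12] K.-J. Lange, P. McKenzie, A. Tapp, Reversible space equals deterministic space, *J. Comput. System Sci.* 60 (2000) 354–367.

[13] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945) 898–902.

[14] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* 47 (1988) 124–133.

[15] C. H. Bennett, Logical reversibility of computation, *IBM J. Res. Develop.* 17 (1973) 525–532.
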